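\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline{F}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of asymptotic normality for the robust estimator of distortion risk premiums}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract}\medskip

\noindent We give an elementary proof that the t-Hill premium estimator of \citet{BK15} is asymptotically normal. An exact identity splits the estimator into two terms, each asymptotic to a sum of independent bounded random variables. No Gaussian approximation of an empirical or quantile process is used, and the differentiability of the quantile function is no longer required. The asymptotic variance printed in the original theorem is incorrect, and we prove the theorem with the correct one.

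\section{\textbf{Introduction}}\label{sec1}

\noindent A common way to price an insurance loss is to distort its survival function and then integrate \citep{Wang96}. Let $X\ge0$ be a random variable (rv) with cumulative distribution function (cdf) $F$, and put $\Fb=1-F$. The distortion $\psi(t)=t^{1/\rho}$, $\rho\ge1$, gives the proportional-hazards premium
\[
\Pi=\int_0^\infty \Fb(x)^{1/\rho}\,dx .
\]
We consider losses for which $\Fb$ is regularly varying at infinity with index $-1/\gamma$, where
\begin{equation}\label{range}
1/2<\gamma<1/\rho .
\end{equation}
The premium is then finite, but $X$ has infinite variance.

In this range one estimates the tail by extrapolation and the rest of the distribution empirically. This was done by \citet{Peng01} for the mean, by \citet{NMM07} and \citet{NM09} for proportional-hazards premiums, and by \citet{NZ11} for coupled risk measures. \citet{DGG13} gave a reduced-bias version. To gain robustness, \citet{BK15} replaced Hill's estimator of $\gamma$ by the t-Hill estimator \citep{Fab01,BSS14}. Their main result is the asymptotic normality of the resulting premium estimator. Its proof rests on the weighted Brownian bridge approximation of \citet{CCHM86} and on expansions imported from \citet{NMM07} and \citet{BSS14}.

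We prove this result without any of these tools. The idea is to write the estimator, up to the error made in extrapolating, as a single integral involving the ratio of the empirical to the true survival function, stopped at the sample threshold. This ratio is a martingale with an explicit covariance, so second moments are enough to linearize the integral.

The separate ingredients are known. The martingale is classical \citep[see][]{SW86}, and stopped ratios of this kind are familiar in survival analysis \citep{Gill83}. Linearizing an $L$-statistic in the empirical cdf is the method of \citet{Boos79}. Related reductions to independent summands are used by \citet{BeKa26} for integrated quantiles, and \citet{Grib16} treats trimmed $L$-statistics by Winsorizing at non-random levels. For the tail index we follow the usual argument based on \citet{Ren53}, as in \citet{dHP98} and \citet{BGP13}; the limit law of the t-Hill estimator itself is in \citet{BSS14}. What we add is the identity (\ref{identity}) and the short proof that it permits.

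Section \ref{sec2} recalls the estimator and the assumptions, and Section \ref{sec3} states the theorem. Section \ref{sec4} compares the variance and the method with the earlier ones. Section \ref{sec5} contains final comments, and the proofs are in Section \ref{sec6}.\medskip

\noindent We write $s\vee t=\max(s,t)$, $\I(\cdot)$ for an indicator, and $\mathcal N(0,\sigma^2)$ for the centered normal law with variance $\sigma^2$.

\section{\textbf{Defining the estimator}}\label{sec2}

\noindent Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of independent and identically distributed (iid) copies $X_1,\dots,X_n$ of $X$. Let $k=k_n$ be integers with
\begin{equation}\label{K}
1<k<n,\qquad k\to\infty,\qquad k/n\to0 .
\end{equation}
We use the abbreviations
\[
p=k/n,\qquad a=1/\rho,\qquad \beta=a-\gamma,\qquad Q(s)=F^{\leftarrow}(1-s),
\]
where $F^{\leftarrow}(u)=\inf\{x:F(x)\ge u\}$. By (\ref{range}) and $\rho\ge1$, we have $0<\beta<1/2$. The t-Hill estimator and the premium estimator of \citet{BK15} are
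\[
\widehat\gamma=\Bigg(\frac1k\sum_{j=1}^k\frac{X_{n-k:n}}{X_{n-j+1:n}}\Bigg)^{-1}-1,
\qquad
\widetilde\Pi_n=\frac{p^aX_{n-k:n}}{1-\widehat\gamma\rho}+\sum_{i=k+1}^n c_{i,n}X_{n-i+1:n},
\]
with $c_{i,n}=(i/n)^a-((i-1)/n)^a$. This is their estimator (2.21), for the power distortion, to which their theorem refers. Outside the event $\{X_{n-k:n}>0,\ \widehat\gamma\rho<1\}$, whose probability will tend to one, the estimators may be defined arbitrarily.

\subsection{\textbf{Heavy-tailed losses}}

\noindent We assume the second-order condition of regular variation. That is, for some $\tau\le0$ and some function $A$ that is eventually of constant sign and tends to $0$ at infinity,
\begin{equation}\label{second}
\lim_{t\downarrow0}\frac{Q(tv)/Q(t)-v^{-\gamma}}{A(1/t)}=v^{-\gamma}\,\frac{v^{-\tau}-1}{\tau},\qquad v>0,
\end{equation}
where the last fraction means $-\log v$ if $\tau=0$.\footnote{Display (2.15) of \citet{BK15} has $A(t)$ and the exponent $\tau$ in place of $A(1/t)$ and $-\tau$. We use the standard form. It is the one that is equivalent to their condition (2.14) on $\Fb$ and that matches their hypothesis on $A(n/k)$.}

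We need three deterministic textbook facts \citep[Theorems B.1.4, B.1.5, 2.3.3 and 2.3.9]{dHF06}. In the first two, $f$ is regularly varying at $0$ with index $b$, meaning that $f(tv)/f(t)\to v^b$ as $t\downarrow0$.

\begin{itemize}
\item[(R1)] \emph{Uniform convergence.} If $t_n\to0$ and $t_n'/t_n\to1$, then $f(t_n')/f(t_n)\to1$. Hence the same holds in probability for random $t_n'$.
\item[(R2)] \emph{Karamata's theorem.} If $b<1$ and $f$ is bounded on $(0,1]$, then
\[
\int_t^1f(v)v^{-2}\,dv\sim\frac{f(t)}{(1-b)t},\qquad t\downarrow0 .
\]
\item[(R3)] \emph{Second-order Potter bound.} Under (\ref{second}), $|A|$ is regularly varying, and for each $\varepsilon>0$ there are $C,t_0>0$ such that
\[
\left|v^\gamma\,\frac{Q(tv)}{Q(t)}-1\right|\le C\,|A(1/t)|\,v^{-\varepsilon},\qquad 0<t\le t_0,\quad 0<v\le1 .
\]
\end{itemize}

\section{\textbf{Asymptotic distribution}}\label{sec3}

\noindent We may take $X_i=Q(U_i)$ with $U_1,\dots,U_n$ iid uniform on $(0,1)$. Put
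\[
T=U_{k+1:n},\qquad M(s)=\frac1{ns}\sum_{i=1}^n\I(U_i<s),\quad 0<s\le1 ,
\]
so that $X_{n-k:n}=Q(T)$ and, almost surely, $M(T)=p/T$. In place of a Gaussian approximation, we use two elementary properties of uniform samples.

First, given $U_{k+1:n},\dots,U_{n:n}$, the $k$ observations below $T$, taken in their original order, are iid uniform on $(0,T)$. We write them as $TV_1,\dots,TV_k$. Then $V_1,\dots,V_k$ are iid uniform on $(0,1)$ and independent of $(U_{k+1:n},\dots,U_{n:n})$. The beta rv $T$ has mean $(k+1)/(n+1)$ and variance at most $(k+1)/n^2$, so
\begin{equation}\label{T}
T/p=1+O_P(k^{-1/2}).
\end{equation}

Second, let $t<s$. Given $\{M(u):u\ge s\}$, the count $ntM(t)$ is binomial with parameters $nsM(s)$ and $t/s$. Hence $M(s)$ is a martingale as $s$ decreases, with paths that are right-continuous in that direction of time. Its mean is $1$, and
\begin{equation}\label{cov}
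\Cov\big(M(s),M(t)\big)=\frac1n\left(\frac1{s\vee t}-1\right)=\frac1n\int_{s\vee t}^1\frac{dv}{v^2}.
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{second}) with $\gamma>1/2$, and let $1\le\rho<1/\gamma$. If $k$ satisfies (\ref{K}) and $\sqrt k\,A(n/k)\to0$, then, as $n\to\infty$,
\[
\frac{\sqrt n\,(\widetilde\Pi_n-\Pi)}{(k/n)^{1/\rho-1/2}F^{\leftarrow}(1-k/n)}\overset{d}{\to}\mathcal N\big(0,\sigma^2(\gamma,\rho)\big),
\]
where
\begin{equation}\label{sigma}
\sigma^2(\gamma,\rho)=\frac{\gamma^2\rho}{(1-\gamma\rho)^2(\rho+2\gamma\rho-2)}+\frac{\gamma^2\rho^2(1+\gamma)^2}{(1-\gamma\rho)^4(1+2\gamma)} .
\end{equation}
\end{theorem}

This is Theorem 3.1 of \citet{BK15} with two changes. Their hypothesis that $F^{\leftarrow}$ is continuously differentiable on $[0,1)$ is dropped, and their variance is corrected.

\section{\textbf{Comparative study}}\label{sec4}

\subsection{\textbf{The variance}}

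\noindent The variance printed in \citet{BK15} is
\begin{multline*}
\gamma^2+\frac{\gamma^2\rho(\rho-2\rho\gamma^2+2\gamma)}{(\gamma\rho-1)^2}+\frac{2\gamma^2}{(\rho+\gamma\rho-1)(\rho+2\gamma\rho-2)}\\
+\frac{2\gamma}{2\gamma-1}-\frac{2\gamma\rho(\rho\gamma^2-\rho\gamma+1)}{(\gamma\rho-1)(\rho+\gamma\rho-1)} .
\end{multline*}
With this expression the statement is false. Take $\rho=1$, $Q(s)=s^{-3/4}(1-\log s)$ and $k=\lceil\log n\rceil$. All their hypotheses hold, with $\gamma=3/4$, $\tau=0$ and $A(x)=1/(1+\log x)$. The printed expression equals $407/16\approx25.4$, whereas the limiting variance is $18+882/5=194.4$ by Theorem \ref{main}.

The discrepancy can also be seen within their proof. By their Proposition 6.1, the term they call $\Delta_{3n}$ has limiting variance equal to the second term of (\ref{sigma}). This contribution, with its factor $(1-\gamma\rho)^{-4}$, is missing from their final list of second moments.

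As a check on (\ref{sigma}), put $\rho=1$ and replace the t-Hill variance $\gamma^2(1+\gamma)^2/(1+2\gamma)$ by Hill's variance $\gamma^2$. The result is $\gamma^4/\{(1-\gamma)^4(2\gamma-1)\}$. This is the known value for the Hill-based estimator of the mean; see (4.5) of \citet{NZ11} at $\rho=1$, where the normalization differs from ours by the factor $1-\gamma$.

\subsection{\textbf{The method}}

\noindent The original proof treats three pieces: the threshold $X_{n-k:n}$, the extrapolated tail and the trimmed $L$-statistic. Each must be expressed through the same Brownian bridges, after which six second moments must be computed. The hardest piece, the trimmed $L$-statistic, is quoted from earlier work. A proof of that expansion is written out in \citet[Theorem 3.2]{NZ11}. It requires the weighted Gaussian approximation and uniform control of $Q'$ at random arguments. For $\rho=1$ those authors avoid $Q'$ by using the Vervaat process, still together with Brownian bridges.

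In Section \ref{sec6} the threshold and the trimmed $L$-statistic stay together in one integral, so neither needs an expansion of its own. That integral is exactly independent of $V_1,\dots,V_k$, so there are no cross moments. Beyond the Markov and Chebyshev inequalities and the delta method, the probabilistic tools are Doob's $L^2$ inequality and the one-dimensional central limit theorem for bounded independent summands.

\section{\textbf{Concluding notes}}\label{sec5}

\noindent The two terms of (\ref{sigma}) have separate origins. The first comes from the $n-k$ smallest losses, and the limit theorem behind it (Proposition \ref{body}) uses only first-order regular variation. The second is the cost of estimating $\gamma$. No continuity of $F$ or $F^{\leftarrow}$ is used, so the loss distribution may have atoms and gaps, such as an atom at zero for policies without claims.

\section{\textbf{Proofs}}\label{sec6}

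\noindent The assumptions of Theorem \ref{main} are in force throughout. Define
\[
R(t)=\int_0^\infty\Fb(x)^a\,\I\big(\Fb(x)\le t\big)\,dx,\qquad
L(t)=\int M(s\vee t)^a\,dR(s),\qquad 0<t\le1 .
\]
Here $dR$ is the image of the measure $\Fb(x)^a\,dx$ under $\Fb$. It has total mass $\Pi$, and integrals against it are over $(0,1]$. Put also
\[
r(t)=\frac{R(t)}{t^aQ(t)},\qquad h(x)=\frac{x\rho}{1-x\rho}.
\]
We shall use the following equivalence, valid for every cdf:
\begin{equation}\label{inv}
x<Q(s)\iff s<\Fb(x).
\end{equation}
The first proposition collects what we need from the second-order condition.

\begin{proposition}\label{tail}
\textup{(i)} As $t\downarrow0$, $r(t)=h(\gamma)+O(|A(1/t)|)$. In particular, $R$ is regularly varying at $0$ with index $\beta$.

\noindent\textup{(ii)} We have $\sqrt k(\widehat\gamma-\gamma)=Z_n+o_P(1)$, where
\[
Z_n:=-\frac{(1+\gamma)^2}{\sqrt k}\sum_{j=1}^k\Big(V_j^\gamma-\frac1{1+\gamma}\Big)\overset d\to\mathcal N\Big(0,\frac{\gamma^2(1+\gamma)^2}{1+2\gamma}\Big).
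\]
\end{proposition}

\begin{proof}
We apply (R3) with a fixed $\varepsilon\in(0,\beta)$.

(i) By (\ref{inv}) and Fubini's theorem, $R(t)=\int_{Q(t)}^\infty\Fb(x)^a\,dx=\int_0^t(Q(s)-Q(t))\,as^{a-1}ds$. Hence
\[
r(t)=a\int_0^1v^\gamma\frac{Q(tv)}{Q(t)}\,v^{\beta-1}\,dv-1=\frac a\beta-1+O(|A(1/t)|),
\]
and $a/\beta-1=h(\gamma)>0$.

(ii) Multiplying the bound in (R3) by $Q(t)/Q(tv)\le1$ shows that, on $\{T\le t_0\}$,
\[
\Bigg|\frac1{1+\widehat\gamma}-\frac1k\sum_{j=1}^kV_j^\gamma\Bigg|
\le\frac1k\sum_{j=1}^k\left|\frac{Q(T)}{Q(TV_j)}-V_j^\gamma\right|
\le C|A(1/T)|\,\frac1k\sum_{j=1}^kV_j^{-\varepsilon}.
\]
The last average has mean $1/(1-\varepsilon)$, and (R1) and (\ref{T}) give
\begin{equation}\label{AT}
\sqrt k\,A(1/T)=o_P(1).
\end{equation}
So the difference is $o_P(k^{-1/2})$. The $V_j^\gamma$ are iid with mean $1/(1+\gamma)$ and variance $\gamma^2/\{(1+\gamma)^2(1+2\gamma)\}$. The central limit theorem and the delta method for $x\mapsto1/x-1$ finish the proof.
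\end{proof}

\begin{proposition}\label{body}
We have
\[
Y_n:=\frac{\sqrt k\,(L(T)-\Pi)}{R(p)}\overset d\to\mathcal N\Big(0,\frac{a^2}{1-2\beta}\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the limit with $p$ in place of $T$.} Let
\[
S_n=\int\big(M(s\vee p)-1\big)\,dR(s)=\sum_{i=1}^n(\xi_{i,n}-E\xi_{i,n}),\qquad
\xi_{i,n}=\frac1n\int\frac{\I(U_i<s\vee p)}{s\vee p}\,dR(s).
\]
For each $n$ the $\xi_{i,n}$ are iid. The functions $R$ and $R^2$ have indices $\beta$ and $2\beta$, both less than $1$. Thus Fubini's theorem, (\ref{cov}) and (R2) give
\begin{gather*}
0\le\xi_{i,n}\le b_n:=\frac1n\int\frac{dR(s)}{s\vee p}=\frac1n\Big(\Pi+\int_p^1\frac{R(v)}{v^2}\,dv\Big)\sim\frac{R(p)}{(1-\beta)k},\\
\Var S_n=\frac1n\iint\!\!\int_{s\vee t\vee p}^1\frac{dv}{v^2}\,dR(s)\,dR(t)=\frac1n\int_p^1\frac{R(v)^2}{v^2}\,dv\sim\frac{R(p)^2}{(1-2\beta)k}.
\end{gather*}
In the first line $\Pi$ is negligible because $R(p)/p\to\infty$. Since $b_n^2/\Var S_n=O(1/k)$, Lindeberg's condition holds, and $\sqrt k\,S_n/R(p)\overset d\to\mathcal N(0,1/(1-2\beta))$.

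Next, for all $y\ge0$,
\[
0\le1+a(y-1)-y^a\le(1-a)(y-1)^2 .
\]
The left inequality follows from the concavity of $y^a$. The right one is the tangent inequality $y^{a-1}\ge1+(a-1)(y-1)$ multiplied by $y$, and it extends to $y=0$ by continuity. Taking $y=M(s\vee p)$ and integrating, we obtain
\[
E\,|L(p)-\Pi-aS_n|\le\int\Var M(s\vee p)\,dR(s)\le b_n=o\big(R(p)/\sqrt k\big).
\]
This proves the assertion with $L(p)$ in place of $L(T)$.\smallskip

\noindent\textbf{Step 2: replacing $p$ by $T$.} Put $p_\pm=(1\pm k^{-1/4})p$, with $n$ so large that $p_+<1$, and let
\[
D_n=\sup_{p_-\le s\le p_+}|M(s)-M(p_+)| .
\]
Doob's $L^2$ inequality and (\ref{cov}) give
\[
ED_n^2\le4E\big(M(p_-)-M(p_+)\big)^2=\frac4n\Big(\frac1{p_-}-\frac1{p_+}\Big)=o(1/k).
\]
Together with (\ref{T}), this shows that, with probability tending to one, $T\in[p_-,p_+]$ and $M\ge p/T-2D_n\ge1/2$ on $[p_-,p_+]$. On that event, the integrands of $L(T)$ and $L(p)$ coincide for $s>p_+$. For $s\le p_+$ they differ by at most $4D_n$, because $y^a$ is $2$-Lipschitz on $[1/2,\infty)$. Therefore, by (R1),
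\[
|L(T)-L(p)|\le4D_nR(p_+)=o_P\big(R(p)/\sqrt k\big).\qedhere
\]
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{main}}}

\noindent Let $\Fb_n(x)=n^{-1}\sum_{i=1}^n\I(X_i>x)$. Integrating $\Fb_n(x)^a=\sum_{i=1}^nc_{i,n}\I(X_{n-i+1:n}>x)$ over $[0,X_{n-k:n})$, and using $1/(1-\widehat\gamma\rho)=1+h(\widehat\gamma)$, we get
\[
\widetilde\Pi_n=\int_0^{Q(T)}\Fb_n(x)^a\,dx+p^aQ(T)\,h(\widehat\gamma).
\]
By (\ref{inv}), $\Fb_n(x)=\Fb(x)M(\Fb(x))$, and $\Fb(x)>T$ exactly when $x<Q(T)$. Since $M(T)=p/T$,
\[
L(T)=\int_0^\infty\Fb(x)^aM\big(\Fb(x)\vee T\big)^a\,dx=\int_0^{Q(T)}\Fb_n(x)^a\,dx+(p/T)^aR(T).
\]
Subtracting gives the exact identity
\begin{equation}\label{identity}
\widetilde\Pi_n=L(T)+p^aQ(T)\,\big\{h(\widehat\gamma)-r(T)\big\}.
\end{equation}
The normalized error in the theorem is therefore
\[
\frac{\sqrt k\,(\widetilde\Pi_n-\Pi)}{p^aQ(p)}=r(p)\,Y_n+\frac{Q(T)}{Q(p)}\,\sqrt k\,\big\{h(\widehat\gamma)-r(T)\big\}.
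\]
Here $Q(T)/Q(p)\to1$ in probability, by (R1) and (\ref{T}). Proposition \ref{tail}(i) and (\ref{AT}) give $r(p)\to h(\gamma)$ and $r(T)=h(\gamma)+o_P(k^{-1/2})$. By Propositions \ref{tail}(ii) and \ref{body} and the delta method, the normalized error equals
\[
h(\gamma)\,Y_n+h'(\gamma)\,Z_n+o_P(1).
\]
For $s\ge T$ we have $nsM(s)=k+\sum_{j>k}\I(U_{j:n}<s)$, so $Y_n$ is a function of $U_{k+1:n},\dots,U_{n:n}$. As $Z_n$ is a function of $V_1,\dots,V_k$, the two are independent. The limit is thus centered normal with variance
\[
h(\gamma)^2\,\frac{a^2}{1-2\beta}+h'(\gamma)^2\,\frac{\gamma^2(1+\gamma)^2}{1+2\gamma}.
\]
Since $ah(\gamma)=\gamma/(1-\gamma\rho)$, $1-2\beta=(\rho+2\gamma\rho-2)/\rho$ and $h'(\gamma)=\rho/(1-\gamma\rho)^2$, this is (\ref{sigma}).\hfill$\square$

\end{document}
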